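# A Short Convergence Proof for Learning with Weight Noise and Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Su and Sum stated that gradient learning with forgetting, weight noise and Langevin noise drives the gradient of its objective function to zero with probability one. In this paper, we give a short proof. One inequality shows that two Moreau envelopes of the objective function converge along the iterates. Their difference is comparable to the squared gradient, and the theorem follows. The proof needs no boundedness of the weights, no convergence of the accumulated noise and no level-crossing argument. We prove the theorem for the objective function that Su and Sum define through the mean update. Their closed formula for this function is a small-noise approximation. We show that, for that formula, the conclusion holds to first order in the noise variances but is false if read exactly.**

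***Keywords*— weight noise, Langevin noise, forgetting, Moreau envelope, convergence**

## 1. INTRODUCTION

Noise injection has long been used in the training of neural networks. Early studies examined the fault tolerance gained from weight noise [2] and the regularizers induced by input noise and weight noise [4, 9]. Objective functions and convergence results for weight noise injection in multilayer perceptrons followed [14, 12]. Su and Sum [3] considered a general gradient system subject to additive weight noise, multiplicative weight noise and Langevin noise at once. Their main theorem [3, Theorem 2] says that the gradient of the objective function tends to zero with probability one. Their argument uses three lemmas to confine the weights and bound a Hessian. It ends with a summability estimate, which by itself controls only the lower limit of the gradient.

Passing from the lower limit to the limit is the main difficulty in theorems of this kind. Bottou [15] confines the iterates and then expands the squared gradient, using third derivatives and higher moments. Bertsekas and Tsitsiklis [7] treat globally Lipschitz gradients without confinement. The simplest proof we know is that of Orabona [8], whose scheme is also used in [11, 19, 1]. It has three parts: a descent inequality, the convergence of the accumulated noise, and a lemma that excludes repeated crossings of the gradient between two levels. Gradients that are only locally Lipschitz have been handled by a further localization [17].

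In this paper, we keep only the descent inequality and use it twice, for two Moreau envelopes. The other two parts are replaced by a subtraction, and no localization of the process is needed.

Several ingredients are borrowed. The one-step estimate for an envelope is due to Davis and Drusvyatskiy [5]. Envelopes have been used for almost sure convergence in [19], together with a crossing argument, and in [18] for convex functions. The bound on a difference of two regularizations is the one known for D-gap functions [13, 16]. The supermartingale normalization is that of Robbins and Siegmund [10], and the plan of showing that a measure of the gradient has a limit appears in [15]. The step we have not seen elsewhere is to obtain that limit as the difference of two convergent envelopes.

Section 2 describes the model. Section 3.1 treats the objective function and Section 3.2 proves convergence. Section 3.3, which the proof does not use, shows that two other readings of the theorem are false. Section 4 concludes.

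## 2. MODEL

Let $F:R^n\to R$ be bounded and three times differentiable. The learning algorithm of [3] starts from a fixed $\mathbf{x}(0)$ and is given by

$$
\mathbf{x}(t+1)=\mathbf{x}(t)-\mu_t\mathbf{d}(t),\qquad
\mathbf{d}(t)=\nabla F(\tilde{\mathbf{x}}(t))+\lambda\tilde{\mathbf{x}}(t)+\alpha\mathbf{e}+\mathbf{b}_L(t), \tag{1}
$$

$$
\tilde{\mathbf{x}}(t)=\mathbf{x}(t)+\mathbf{b}_A(t)+\mathbf{b}_M(t)\otimes\mathbf{x}(t). \tag{2}
$$

Here $\mu_t>0$ is the step size, $\lambda>0$ is the forgetting factor, $\alpha>0$, $\mathbf{e}=(1,\dots,1)^T$, and $\otimes$ is the elementwise product. Norms are Euclidean. The assumptions are the following.

- $F$ is Lipschitz with constant $K$, so that $\|\nabla F\|\le K$.
- The vectors $\mathbf{b}_A(t),\mathbf{b}_M(t),\mathbf{b}_L(t)$, $t\ge0$, are independent centered Gaussian vectors with covariances $S_A\mathbf{I}$, $S_M\mathbf{I}$, $S_L\mathbf{I}$.

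Unlike [3], we do not require the variances to be small.

The mean update direction is

$$
\mathbf{h}(\mathbf{x})=E[\mathbf{d}(t)\mid\mathbf{x}(t)=\mathbf{x}]=E[\nabla F(\tilde{\mathbf{x}})\mid\mathbf{x}]+\lambda\mathbf{x}+\alpha\mathbf{e}. \tag{3}
$$

It is continuous by dominated convergence. Put $B=K+\alpha\sqrt n$. By (1)–(3), there is a constant $C_0$ such that

$$
\|\mathbf{h}(\mathbf{x})-\lambda\mathbf{x}\|\le B,\qquad
E[\|\mathbf{d}(t)\|^2\mid\mathbf{x}(t)=\mathbf{x}]\le C_0(1+\|\mathbf{x}\|^2). \tag{4}
$$

## 3. EFFECT OF NOISE

### 3.1. Objective Function

In [3, Eq. (7)], the objective function is taken to be a scalar function $V$ with $E[\mathbf{x}(t+1)\mid\mathbf{x}(t)]=\mathbf{x}(t)-\mu_t\nabla V(\mathbf{x}(t))$, that is,

$$
\nabla V=\mathbf{h}. \tag{5}
$$

We use the same definition. A Taylor expansion with the remainder dropped then leads to the formula [3, Eq. (19)]

$$
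\begin{aligned}
V_\otimes(\mathbf{x})={}&F(\mathbf{x})+\frac12\sum_j(S_A+S_Mx_j^2)\,\partial_j^2F(\mathbf{x})+\frac\lambda2\|\mathbf{x}\|^2+\alpha\mathbf{e}^T\mathbf{x}\\
&-S_M\int\sum_jx_j\,\partial_j^2F(\mathbf{x})\,dx_j .
\end{aligned} \tag{6}
$$

This formula defines a function only if $S_M=0$ or the line integral is independent of the path.

In the setting of [3], additive noise is present and (5) is assumed, so only part (a) of the next theorem is needed. Part (b) shows that no case is lost if one starts from (6) instead.

**Theorem 1** *(a) If $S_A>0$, then $\mathbf{h}$ is locally Lipschitz.*

*(b) Let $S_A,S_M\ge0$. If (6) defines a function, then (5) has a solution and $\mathbf{h}$ is locally Lipschitz.*

**Proof:** (a) We have $E[\nabla F(\tilde{\mathbf{x}})\mid\mathbf{x}]=\int\nabla F(\mathbf{z})\varphi_{\mathbf{x}}(\mathbf{z})\,d\mathbf{z}$, where $\varphi_{\mathbf{x}}$ is the Gaussian density with mean $\mathbf{x}$ and variances $S_A+S_Mx_i^2\ge S_A$. For $\mathbf{x}$ in a ball, $\|\nabla_{\mathbf{x}}\varphi_{\mathbf{x}}(\mathbf{z})\|\le Ce^{-\|\mathbf{z}\|^2/C}$ for some $C$. As $\nabla F$ is bounded, $\mathbf{h}$ is Lipschitz on the ball.

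(b) If $S_M=0$, take $V(\mathbf{x})=E[F(\mathbf{x}+\mathbf{b}_A)]+\frac\lambda2\|\mathbf{x}\|^2+\alpha\mathbf{e}^T\mathbf{x}$. The Lipschitz property follows from (a), or from $F\in C^2$ when $S_A=0$.

Let $S_M>0$. Take $i\ne j$, fix the other coordinates and put $u=\partial_i\partial_jF$. Path independence gives $x_i\partial_iu=x_j\partial_ju$. Hence $u$ is invariant under the area-preserving maps $(x_i,x_j)\mapsto(sx_i,x_j/s)$, $s>0$.

The integral of $u$ over an axis-parallel rectangle of width $w$ is the alternating sum of $F$ at the corners, so its absolute value is at most $2Kw$. By invariance it is at most $2Ksw$ for every $s>0$. Thus $u=0$, and $F(\mathbf{x})=\sum_if_i(x_i)$. Each $h_i$ then depends on $x_i$ alone, and $V(\mathbf{x})=\sum_i\int_0^{x_i}h_i$ solves (5).

It remains to check the Lipschitz property when $S_A=0<S_M$. The function $q=f_i'-f_i'(0)$ is bounded and differentiable at $0$, so $|q(v)|\le C|v|$ for some $C$. Let $\rho$ be the density of $1+b_{Mi}$. For $x\neq0$, the substitution $v=xs$ gives

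$$
\frac{d}{dx}\int q(xs)\rho(s)\,ds=-\frac1x\int q(xs)\,(s\rho(s))'\,ds .
$$

This is bounded in absolute value by $C\int|s|\,|(s\rho(s))'|\,ds<\infty$. Since $h_i$ is continuous at $0$, it is Lipschitz. **Q.E.D.**

### 3.2. Convergence

Let $V$ satisfy (5), with $\mathbf{h}$ locally Lipschitz. We first compare $\mathbf{h}$ with the slope of an envelope of $V$. We then show that the envelopes converge along the iterates, and subtract two of them.

Integrating the first bound in (4) along a ray gives $V(\mathbf{x})\ge V(\mathbf{0})+\frac\lambda2\|\mathbf{x}\|^2-B\|\mathbf{x}\|$. After adding a constant, we may assume that $V(\mathbf{x})\ge1+\frac\lambda4\|\mathbf{x}\|^2$.

Let $L$ be a Lipschitz constant of $\mathbf{h}$ on the ball $\|\mathbf{x}\|\le11B/\lambda$. For $c\ge\max\{4\lambda,2L\}$, define the Moreau envelope

$$
W_c(\mathbf{x})=\min_{\mathbf{y}}\Big\{V(\mathbf{y})+\frac c2\|\mathbf{x}-\mathbf{y}\|^2\Big\}\ \ge\ 1+\frac\lambda8\|\mathbf{x}\|^2. \tag{7}
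$$

The inequality holds because $\|\mathbf{y}\|^2+\|\mathbf{x}-\mathbf{y}\|^2\ge\frac12\|\mathbf{x}\|^2$. For a given $\mathbf{x}$, let $\mathbf{y}_c$ be any minimizer and put $\mathbf{p}_c=c(\mathbf{x}-\mathbf{y}_c)$.

**Lemma 1** *For every $\mathbf{x}$, we have $\|\mathbf{h}(\mathbf{x})-\mathbf{p}_c\|\le\frac12\|\mathbf{p}_c\|$. Consequently,*

$$
\tfrac23\|\mathbf{h}(\mathbf{x})\|\le\|\mathbf{p}_c\|\le2\|\mathbf{h}(\mathbf{x})\|,\qquad
\mathbf{p}_c^T\mathbf{h}(\mathbf{x})\ge\tfrac12\|\mathbf{p}_c\|^2\ge\tfrac29\|\mathbf{h}(\mathbf{x})\|^2. \tag{8}
$$

**Proof:** Since $\mathbf{y}_c$ is a minimizer, $\mathbf{p}_c=\mathbf{h}(\mathbf{y}_c)$. If $\|\mathbf{p}_c\|\ge8B$, then (4) gives

$$
\|\mathbf{h}(\mathbf{x})-\mathbf{h}(\mathbf{y}_c)\|\le\tfrac\lambda c\|\mathbf{p}_c\|+2B\le\tfrac12\|\mathbf{p}_c\|.
$$

Otherwise $\|\mathbf{y}_c\|\le9B/\lambda$ by (4), and $\|\mathbf{x}-\mathbf{y}_c\|\le2B/\lambda$. Both points lie in the ball, so the left side is at most $\frac Lc\|\mathbf{p}_c\|\le\frac12\|\mathbf{p}_c\|$. **Q.E.D.**

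**Theorem 2 (Convergence)** *Let $V$ be the objective function (5) of the algorithm (1)–(2). Suppose that $S_A>0$, or that (6) defines a function. If $\sum_t\mu_t=\infty$ and $\sum_t\mu_t^2<\infty$, then with probability one*

$$
\lim_{t\to\infty}\nabla V(\mathbf{x}(t))=\mathbf{0}.
$$

**Proof:** By Theorem 1, $\mathbf{h}=\nabla V$ is locally Lipschitz, so Lemma 1 applies. Given $\mathbf{x}(t)=\mathbf{x}$, use $\mathbf{y}_c$ as a trial point for $W_c(\mathbf{x}(t+1))$ and expand the square. By (4), (7) and (8),

$$
\begin{aligned}
E[W_c(\mathbf{x}(t+1))\mid\mathbf{x}]
&\le V(\mathbf{y}_c)+\tfrac c2E[\|\mathbf{x}-\mathbf{y}_c-\mu_t\mathbf{d}(t)\|^2\mid\mathbf{x}]\\
&=W_c(\mathbf{x})-\mu_t\mathbf{p}_c^T\mathbf{h}(\mathbf{x})+\tfrac c2\mu_t^2E[\|\mathbf{d}(t)\|^2\mid\mathbf{x}]\\
&\le(1+C\mu_t^2)W_c(\mathbf{x})-\tfrac29\mu_t\|\mathbf{h}(\mathbf{x})\|^2,
\end{aligned} \tag{9}
$$

where $C$ does not depend on $t$ or $\mathbf{x}$. The products $\Pi_t=\prod_{s<t}(1+C\mu_s^2)$ increase to a finite limit. By (9),

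$$
\frac{W_c(\mathbf{x}(t))}{\Pi_t}+\frac29\sum_{s<t}\frac{\mu_s\|\mathbf{h}(\mathbf{x}(s))\|^2}{\Pi_{s+1}}
$$

is a nonnegative supermartingale. Every nonnegative supermartingale has a finite limit with probability one [6, Chapter 11]. The sum is then nondecreasing and bounded, so both terms converge. Hence, with probability one,

$$
W_c(\mathbf{x}(t))\text{ has a finite limit},\qquad\sum_t\mu_t\|\mathbf{h}(\mathbf{x}(t))\|^2<\infty. \tag{10}
$$

The same holds with $2c$ in place of $c$.

Now let $D=W_{2c}-W_c$. Using $\mathbf{y}_{2c}$ as a trial point for $W_c$, and $\mathbf{y}_c$ for $W_{2c}$, we get $\frac c2\|\mathbf{x}-\mathbf{y}_{2c}\|^2\le D(\mathbf{x})\le\frac c2\|\mathbf{x}-\mathbf{y}_c\|^2$. By (8),

$$
\frac1{18c}\|\mathbf{h}(\mathbf{x})\|^2\le D(\mathbf{x})\le\frac2c\|\mathbf{h}(\mathbf{x})\|^2. \tag{11}
$$

By (10) and (11), $D(\mathbf{x}(t))$ converges and $\sum_t\mu_tD(\mathbf{x}(t))<\infty$. Since $\sum_t\mu_t=\infty$, the limit is zero. Then (11) gives $\mathbf{h}(\mathbf{x}(t))\to\mathbf{0}$. **Q.E.D.**

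The same proof covers the standard setting of [8], without forgetting. There one may take $V\ge1$, its gradient is globally $L$-Lipschitz, and $\mathbf{d}(t)$ is an unbiased estimate of the gradient with $E[\|\mathbf{d}(t)\|^2\mid\mathbf{x}]\le C_0V(\mathbf{x})$. For $c\ge2L$, Lemma 1 is immediate. The last line of (9) then follows from $V(\mathbf{x})\le V(\mathbf{y}_c)+(c+\frac L2)\|\mathbf{x}-\mathbf{y}_c\|^2\le3W_c(\mathbf{x})$.

### 3.3. Scope of the Statement

We first record what Theorem 2 gives for the approximate formula (6).

**Corollary 1** *Suppose that $F\in C^3$, that (6) defines a function, and that the step sizes are as in Theorem 2. With probability one, $\limsup_t\|\nabla V_\otimes(\mathbf{x}(t))\|$ is at most a deterministic quantity that is $o(S_A+S_M)$ as $S_A+S_M\to0$.*

**Proof:** By Theorems 1 and 2, $\mathbf{h}(\mathbf{x}(t))\to\mathbf{0}$. By (4), the iterates eventually lie in the ball $\|\mathbf{x}\|\le1+B/\lambda$, which does not depend on the variances.

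Fix $\varepsilon>0$. On this ball, $\nabla F(\mathbf{x}+\mathbf{z})$ differs from its second-order Taylor polynomial by at most $\varepsilon\|\mathbf{z}\|^2+C_\varepsilon\|\mathbf{z}\|^4$. This follows from $F\in C^3$ for small $\mathbf{z}$, and from $\|\nabla F\|\le K$ for the other $\mathbf{z}$. At $\mathbf{z}=\tilde{\mathbf{x}}-\mathbf{x}$, the polynomial has mean $\nabla V_\otimes(\mathbf{x})-\lambda\mathbf{x}-\alpha\mathbf{e}$. Also $E\|\mathbf{z}\|^2=O(S_A+S_M)$ and $E\|\mathbf{z}\|^4=O((S_A+S_M)^2)$. Hence $\|\mathbf{h}-\nabla V_\otimes\|=o(S_A+S_M)$ uniformly on the ball. **Q.E.D.**

**Example 1 (the error in Corollary 1 cannot be removed).** Let $n=1$, $F(x)=\sin x$, $\lambda=2$, $\alpha=1$ and $S_A>0$. With $s=S_A+S_Mx^2$,

$$
h(x)=e^{-s/2}\cos x+2x+1,\qquad h(x)-V_\otimes'(x)=\big(e^{-s/2}-1+\tfrac s2\big)\cos x .
$$

By Theorem 2, $h(x(t))\to0$, so $x(t)$ approaches $[-1,0]$. On this interval the second expression has a positive minimum. Thus $\liminf_t|V_\otimes'(x(t))|>0$ with probability one, however small the variances are.

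**Example 2 (the existence of an objective function cannot be dropped).** Let $n=2$, and fix any parameters with $S_M>0$. We construct a smooth, compactly supported $F$ for which $\mathbf{h}(\mathbf{x}(t))\to\mathbf{0}$ fails with positive probability.

Write $u=x_1-1$ and $v=x_2$. For $P=v(u^2-S_Mu-S_A-S_M)/S_M$, direct computation gives

$$
E[\nabla P(\tilde{\mathbf{x}})\mid\mathbf{x}]=(-v,u)+S_M^{-1}\big(2uv,\,(1+S_M)u^2\big).
$$

Averaging over the noise preserves the degree of a polynomial in one coordinate, so it is a bijection on those of degree at most three. By adding to $P$ a quartic in $x_1$ and a quartic in $x_2$, we can therefore add $(u^3/\delta^2-u,\ v^3/\delta^2-v)$ to this field, for any $\delta>0$.

Let $F=(P-\frac\lambda2\|\mathbf{x}\|^2-\alpha\mathbf{e}^T\mathbf{x})\chi(\mathbf{x}/N)$, where $\chi$ is a smooth cutoff equal to one near the origin. Put $\mathbf{z}=(u,v)/\delta$ and $r=\|\mathbf{z}\|^2$. Taking $\delta$ small and then $N$ large makes $\mathbf{h}/\delta$ as close as we wish, uniformly on $r\le3$, to

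$$
\mathbf{f}(\mathbf{z})=(z_1^3-z_1-z_2,\ z_2^3-z_2+z_1).
$$

This field satisfies $\frac12r^2-r\le\mathbf{z}^T\mathbf{f}\le r^2-r$ and $z_1f_2-z_2f_1\ge r-\frac14r^2$. We can thus arrange that $\mathbf{h}\ne\mathbf{0}$ for $r\in[\frac14,3]$, that $\mathbf{z}^T\mathbf{h}<0$ for $r\in[\frac14,\frac12]$, and that $\mathbf{z}^T\mathbf{h}>0$ for $r\in[\frac52,3]$.

Let $\psi$ be smooth, zero on $[\frac12,\frac52]$, one outside $(\frac14,3)$, and monotone on the two remaining intervals. Start at a point with $r=1$, and put

$$
U(\mathbf{x})=1+\psi(r)+(\|\mathbf{x}\|-R_0)_+^2,\qquad R_0=\max\{B/\lambda,\|\mathbf{x}(0)\|\}.
$$

Then $\nabla U$ is Lipschitz, $\nabla U^T\mathbf{h}\ge0$, and $(1+\|\mathbf{x}\|^2)/U$ is bounded. By (4), $E[U(\mathbf{x}(t+1))]\le(1+C\mu_t^2)E[U(\mathbf{x}(t))]$ for some $C$.

Take $\mu_t=a/(t+1)$ with $a>0$ so small that $\prod_t(1+C\mu_t^2)<2$. As $U(\mathbf{x}(0))=1$, Fatou's lemma gives $E[\liminf_tU(\mathbf{x}(t))]<2$. However, on every path with $\mathbf{h}(\mathbf{x}(t))\to\mathbf{0}$, we eventually have $r\notin[\frac14,3]$ and hence $U\ge2$. Such paths therefore have probability less than one.

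## 4. CONCLUSION

We have proved that learning with forgetting, weight noise and Langevin noise drives the gradient of its objective function to zero with probability one, for noise of any variance. The proof applies one inequality to two envelopes and takes their difference. Its only probabilistic tool is the convergence of a nonnegative supermartingale. The objective function must exist, as [3] presupposes, and it does exist whenever the closed formula of [3] defines a function. For that formula itself, the conclusion holds to first order in the variances and can fail beyond it.
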